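\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tq}{\mathrm{q}}
\newcommand{\tp}{\mathrm{p}}
\newcommand{\tea}{\mathrm{ea}}
\newcommand{\Aug}{\mathtt{a}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[High-Rate Reliability Functions of Quantum-Limited Bosonic Channels]{High-Rate Reliability Functions of Quantum-Limited Bosonic Channels for Quantum, Private, and Entanglement-Assisted Communication}
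\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At high rates, the reliability function of a classical-quantum channel is the Legendre transform of a scaled Augustin information, and constant composition codes attain it. Much less is known when the input is quantum, because codewords may be entangled across channel uses and may superpose different compositions.

We determine the reliability functions of the pure-loss channel and of the quantum-limited amplifier under a mean photon-number constraint, at all rates between an explicit critical rate and capacity. Three tasks are covered: quantum communication, private communication, and entanglement-assisted classical communication. In the first two, the error is an infidelity and the pure-loss channel has transmissivity above $1/2$. The formulas are explicit, the converse holds for arbitrary encodings, and the two bounds agree up to a polynomial factor. We also determine the exponent of constant composition codes, which here are codes with a fixed total photon number, and find that they are strictly suboptimal throughout this range. At a given error exponent, the optimal rate exceeds theirs by exactly that exponent. The gain is obtained by moving a vanishing weight onto larger photon numbers. In terms of auxiliary functions, it replaces the R\'enyi order $\alpha$ by $1/(2-\alpha)$.
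\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The reliability function records how fast the error of the best code decays with the blocklength at a fixed rate $R$ below capacity. For a classical-quantum channel $\mathcal W$ with a finite input alphabet and a finite-dimensional output, it is known above the critical rate:
\begin{equation}\label{eq:cq}
E(R)=\max_P\max_{0\le s\le1}\big\{E_0^{\Aug}(s,P)-sR\big\},\qquad E_0^{\Aug}(s,P):=s\,I^{\Aug}_{\frac1{1+s}}(P,\mathcal W).
\end{equation}
Here $I^{\Aug}_\alpha$ is the Augustin information defined through Petz's R\'enyi divergence. The converse is the sphere-packing bound \cite{Dal13,DW17,CHT19}. Achievability was proved for pure states and conjectured in general by Burnashev and Holevo \cite{BH98,Hol00}, and was established in \cite{Ren25,LY25,CL25}.

The prior $P$ in \eqref{eq:cq} is the composition of the codewords. There are only polynomially many compositions, so nothing is lost by fixing one. This is also why the Augustin information is the natural quantity under a cost constraint \cite{Csi95,Nak19}. Cheng, Gao, and Hsieh \cite{CGH22} established concavity and continuity of the noncommutative R\'enyi and Augustin auxiliary functions, partly in infinite dimensions. They concluded that constant composition codes attain the strong converse exponent as well.

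When the input is quantum, the reduction to one composition is not available, and exact exponents below capacity are scarce. For entanglement-assisted communication there is a random coding bound in terms of the Petz--R\'enyi information of the channel \cite{CL25}. Cheng and Berta \cite{CB26} showed that this quantity is strictly superadditive already for amplitude damping, so the bound has to be regularized. They also bounded the regularization from above by the sandwiched information of order $1/(2-\alpha)$. For quantum communication, Mao and Fang \cite{MF26} recently obtained exact reliability functions for erasure channels, where the noise pattern is a classical variable known to the receiver.

The basic infinite-dimensional channels with a cost constraint are the pure-loss channel and the quantum-limited amplifier. Their energy-constrained capacities are known \cite{HW01,GLMS03,QW17,WQ18}. There are also error exponent bounds for classical communication with coherent states \cite{Hol98}, strong converses \cite{WW14,Wil26}, and finite-blocklength results for classical communication \cite{WRG16,PNF26}. To our knowledge, the reliability function for quantum, private, or entanglement-assisted communication had not been determined for either channel.

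The main contribution of this paper is to determine all three above a critical rate, under a mean photon-number constraint. For the first two tasks, the error is an infidelity and the pure-loss channel must have transmissivity above $1/2$. To describe the answer, consider the pure-loss channel that loses a fraction $\nu$ of the photons, used with at most $\mu$ photons per mode on average. Let $g$ be the entropy of a thermal state and $D(y\|\nu)$ the binary relative entropy, and put
\begin{equation}\label{eq:intro}
C(y)=g\big((1-y)\mu\big)-g(y\mu),\qquad J(y)=\mu D(y\|\nu).
\end{equation}
For $y\le1/2$, $C(y)$ is the quantum capacity at loss fraction $y$. The function $J(y)$ is the large deviation cost of losing that fraction. We prove that the optimal infidelity at blocklength $n$ is
\begin{equation}\label{eq:main}
\eps^\star(n,R)=\e^{-nJ(y)+O(\log n)}\qquad\text{at the rate}\qquad R=C(y)+J(y),
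\end{equation}
for every $y$ between $\nu$ and an explicit critical value (Theorem~\ref{theo:main}). The same formula holds for private communication. With entanglement assistance it holds after adding $g(\mu)$ to $C(y)$, for every loss fraction $\nu\in(0,1)$. For the amplifier, Bernoulli laws are replaced by geometric ones.

The classical change-of-channel argument \cite{Har68} would predict the rate $C(y)$ in \eqref{eq:main}. We show that this prediction is exact for codes with a fixed total photon number, which are the constant composition codes of the problem (Theorem~\ref{theo:cc}). General codes therefore gain exactly $J(y)$ in rate, and constant composition codes are strictly suboptimal (Corollary~\ref{coro:gap}). Table~\ref{table} compares the two classes.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Codes & Rate at exponent $J(y)$ & Auxiliary function & R\'enyi order\\
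\midrule
Constant composition & $C(y)$ & $\min_y\{J(y)+sC(y)\}$ & $\alpha$\\
Arbitrary & $C(y)+J(y)$ & $\min_y\{(1+s)J(y)+sC(y)\}$ & $1/(2-\alpha)$\\
\bottomrule
\end{tabular}
\medskip
\caption{The two classes of codes, under the assumptions of Theorem~\ref{theo:main} and for $y$ between $\nu$ and its critical value. Here $\alpha=1/(1+s)$; the last column is explained in Remark~\ref{rem:order}.}\label{table}
\end{table}

The gain has a simple source. A constant composition code fails when the environment receives atypically many photons. We move a weight $O(1/n)$ onto larger input photon numbers, for which these counts are typical. Given such a count, the harmful component is then an exponentially small perturbation of a harmless state, and it enters the error only to second order.

For the converse, we project both the output and the environment onto fixed photon numbers. This produces a noisier finite-dimensional channel whose capacities are known. The projection on the output disturbs the decoder, so the original code need not work on the new channel. However, the state of all the remaining systems stays dominated by its ideal counterpart. This domination limits the loss in rate to $J(y)$. For private communication, a chain rule shows that reliability and secrecy pay this price only once between them.

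Several ingredients are borrowed. The channels between photon-number sectors are the partial traces and cloners of \cite{Wer98,LS16}. Such sectors have been used for other bosonic problems in \cite{WW14,FMLG26}. Our random quantum codes are analyzed by second-moment decoupling \cite{HHWY08,DBWR14}. Our assisted codes combine block-diagonal dense coding \cite{HDW08} with the square-root measurement estimate of \cite{BH98}. That correlated input marginals can improve a random coding exponent was observed in \cite{CB26}.

Section~\ref{sec:prelim} defines the channels and the coding tasks. Section~\ref{sec:oneshot} proves one-shot bounds in terms of photon-number statistics. Section~\ref{sec:aux} introduces the auxiliary functions, whose elementary properties are proved in Appendix~\ref{app}. Section~\ref{sec:exponents} contains the main theorems, and Section~\ref{sec:conclusions} lists open problems.

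\section{Preliminaries and Notation}\label{sec:prelim}

Hilbert spaces are separable and logarithms are natural. We write $H$ for the von Neumann entropy, $D$ for the relative entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity. Let $g(x)=(1+x)\log(1+x)-x\log x$. A subscript on a vector denotes its marginal state. The following facts are standard.

\begin{lemm}[Fidelity and Entropy]\label{lemm:facts}
\leavevmode
\begin{enumerate}[(a)]
\item\label{f-a} The function $\sqrt{1-F}$ is a metric on states and does not increase under channels.
\item\label{f-b} For finite-dimensional states with $\supp\rho\subset\supp\sigma$, we have $1-F(\rho,\sigma)\le\|\sigma^{-1/4}(\rho-\sigma)\sigma^{-1/4}\|_2^2$.
\item\label{f-c} If $\frac12\|\rho_{XB}-\sigma_{XB}\|_1\le\delta\le1$, then $|H(X|B)_\rho-H(X|B)_\sigma|\le2\delta\log|X|+g(\delta)$.
\item\label{f-d} If a finite-dimensional channel $\cT$ is degradable, with complementary channel $\cT^c$, then $\rho\mapsto H(\cT(\rho))-H(\cT^c(\rho))$ is concave.
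\end{enumerate}
\end{lemm}

See \cite{GLN05} for \ref{f-a}, \cite[Lemma 2]{Win16} for \ref{f-c}, and \cite{YHD08} for \ref{f-d}. Item \ref{f-b} follows from the inequality $D^*_{1/2}\le D_2^*$ between sandwiched R\'enyi divergences \cite{MDS13}.

\subsection{Quantum-Limited Channels}

We realize the Fock space of $n$ modes as the Bargmann space of entire functions on $\mathbb C^n$. The subspace $\cH_m$ of total photon number $m$ consists of the homogeneous polynomials of degree $m$. It is an irreducible representation of $U(n)$ of dimension
\[
d_m=\binom{n+m-1}{m}.
\]
Let $\Pi_m$ be the projection onto $\cH_m$, and let $\pi_m=\Pi_m/d_m$.

The input, output, and environment of $n$ channel uses are denoted by $A$, $B$, and $E$. The \emph{pure-loss channel} with transmissivity $\eta\in(0,1)$ and the \emph{quantum-limited amplifier} with gain $G>1$ have the Stinespring isometries
\begin{align}
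(V\psi)(z,w)&=\psi\big(\sqrt\eta\,z+\sqrt{1-\eta}\,w\big),\label{eq:loss}\\
(V\psi)(z,w)&=G^{-n/2}\exp\big(\sqrt{1-1/G}\;z\cdot w\big)\,\psi\big(z/\sqrt G\big),\label{eq:amp}
\end{align}
respectively. Here $z$ belongs to $B$, $w$ belongs to $E$, and $z\cdot w=\sum_iz_iw_i$. To treat both channels at once, we set
\[
\iota=0,\quad \nu=1-\eta,\quad \cY=[0,1]\quad\text{(loss)};\qquad\qquad
\iota=1,\quad \nu=G-1,\quad \cY=[0,\infty)\quad\text{(amplifier)}.
\]
For $y\in\cY$, let $D(y\|\nu)$ be the relative entropy between the laws with means $y$ and $\nu$, which are Bernoulli for the loss and geometric for the amplifier:
\[
D(y\|\nu)=y\log\frac y\nu+(1-y)\log\frac{1-y}{1-\nu}
\qquad\text{or}\qquad
D(y\|\nu)=y\log\frac y\nu-(1+y)\log\frac{1+y}{1+\nu}.
\]
The letters $m$, $k$, $l$ denote the photon numbers of $A$, $B$, $E$. They are always related by
\begin{equation}\label{eq:k}
k=m+(2\iota-1)l,\qquad\text{and we abbreviate}\qquad\tilde m:=m+\iota n.
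\end{equation}

\subsection{Quantum Information-Processing Tasks}\label{sec:tasks}

We consider three kinds of codes of size $M$, labeled by $\sharp\in\{\tq,\tp,\tea\}$.

A \emph{quantum code} consists of an encoding channel from $\mathbb C^M$ to $A$ and a decoding channel from $B$ to $\hat X=\mathbb C^M$. The encoder acts on half of a maximally entangled state $\Phi$ with reference $X$. The error is $1-\langle\Phi|\tau_{X\hat X}|\Phi\rangle$, where $\tau$ is the final state.

A \emph{private code} consists of states $\rho_1,\dots,\rho_M$ on $A$ and a POVM $(\Lambda_j)_{j=1}^M$ on $B$. Its error is
\[
\inf_{\omega_E}\Big\{1-F\Big(\frac1M\sum_{i,j}\proj{i,j}\otimes\Tr_B[\Lambda_jV\rho_iV^*],\ \frac1M\sum_i\proj{i,i}\otimes\omega_E\Big)\Big\}.
\]

An \emph{entanglement-assisted code} uses an arbitrary shared state, whose receiver's part is $B'$. Encoding the message $i$ produces a state $\rho_i$ on $AB'$ whose marginal $\rho_{B'}$ does not depend on $i$. The decoder is a POVM $(\Lambda_i)$ on $BB'$, and the error is the average probability of a wrong decision.

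In each case, let $\bar\rho$ be the state of $A$ for a uniformly random message or a maximally mixed logical input. We call $P(m)=\Tr[\bar\rho\,\Pi_m]$ the \emph{photon-number distribution} of the code. Fix $\mu>0$. Let $\eps^\star_\sharp(n,R)$ be the infimum of the error over codes of size $\lceil\e^{nR}\rceil$ that satisfy
\begin{equation}\label{eq:energy}
\sum_mmP(m)\le n\mu.
\end{equation}
Let $\eps^{\mathrm{cc}}_\sharp(n,R)$ be the infimum over \emph{constant composition codes}, for which $P(\lfloor n\mu\rfloor)=1$. The codes that we construct satisfy \eqref{eq:energy} for each message and each logical state separately. Our results thus hold under that stronger constraint too.

Every quantum code yields a private code with the same $P$ and no larger error. Indeed, projecting a purification of the final state onto $\Phi$ shows that $F(\tau_{X\hat XE},\proj\Phi\otimes\omega_E)\ge1-\eps$ for some $\omega_E$. It remains to measure $X$ and $\hat X$ in the computational basis. Hence
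\begin{equation}\label{eq:pq}
\eps^\star_\tp\le\eps^\star_\tq,\qquad\eps^{\mathrm{cc}}_\tp\le\eps^{\mathrm{cc}}_\tq.
\end{equation}

\section{Photon-Number Sectors and One-Shot Bounds}\label{sec:oneshot}

In this section, we bound the error of a code in terms of the joint law of the photon numbers of the input and the environment. We first describe the channel between fixed sectors.

\begin{lemm}[Sector Channels]\label{lemm:sector}
Let $p(\cdot|m)$ be the law of a sum of $\tilde m$ independent variables of mean $\nu$, Bernoulli for the loss and geometric for the amplifier. There are isometries $T_{m,l}:\cH_m\to\cH_k\otimes\cH_l$ such that
\begin{equation}\label{eq:sector}
V=\sum_{m,l}\sqrt{p(l|m)}\;T_{m,l}\Pi_m.
\end{equation}
Let $\cT$ and $\cT^c$ be the channels from $\cH_m$ to $B$ and to $E$ defined by $T_{m,l}$.
\begin{enumerate}[(a)]
\item\label{s-a} We have $\cT(\pi_m)=\pi_k$ and $\cT^c(\pi_m)=\pi_l$.
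\item\label{s-b} The map $\frac{d_m}{d_l}\Tr[\,\cdot\,]\,\Pi_k-\cT$ is completely positive.
\item\label{s-c} If $k\ge l$, then every finite ensemble of inputs to $T_{m,l}$, with label $X$, satisfies
\[
H(X|E)-H(X|B)\le\log(d_k/d_l).
\]
\end{enumerate}
\end{lemm}

\begin{proof}
Counting degrees in \eqref{eq:loss} and \eqref{eq:amp} gives the relation \eqref{eq:k}. The isometry $V$ intertwines $u\in U(n)$ with $u\otimes u$ for the loss, and with $u\otimes\bar u$ for the amplifier. By Schur's lemma, each block $(\Pi_k\otimes\Pi_l)V\Pi_m$ is a multiple of an isometry. Evaluating on $\psi=z_1^m$ gives the weight $p(l|m)$. Schur's lemma also gives \ref{s-a}.

Let $T_a=(1\otimes\langle a|)T_{m,l}$, where $a$ runs over an orthonormal basis of $\cH_l$. These Kraus operators of $\cT$ satisfy
\[
\Tr[T_b^*T_a]=d_m\langle a|\cT^c(\pi_m)|b\rangle=\delta_{ab}\,d_m/d_l.
\]
The Choi operator of $\cT$ is therefore $d_m/d_l$ times a projection, which proves \ref{s-b}.

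For \ref{s-c}, we first show that $\cT$ is degradable. For the loss, $T_{m,l}$ is the inclusion of the symmetric tensors of rank $m$ into the product of those of ranks $k$ and $l$. Thus $\cT$ keeps $k$ particles and $\cT^c$ keeps $l\le k$ of them. For the amplifier, $(T_{m,l}\psi)(z,w)$ is proportional to $(z\cdot w)^l\psi(z)$. Evaluation at a uniformly random unit vector $z$ defines, up to normalization, a rank-one POVM on $\cH_k$. The outcome $z$ leaves $E$ in the pure state $w\mapsto(z\cdot w)^l$, whatever the input. The receiver can prepare this state himself.

By Lemma~\ref{lemm:facts}-\ref{f-d}, the function $f(\rho)=H(\cT(\rho))-H(\cT^c(\rho))$ is concave. It vanishes on pure states, so it is nonnegative. It is $U(n)$-invariant, so it is maximal at $\pi_m$. As in \cite{Smi08}, an ensemble $(p_i,\rho_i)$ then satisfies
\[
H(X|E)-H(X|B)=f\Big(\sum_ip_i\rho_i\Big)-\sum_ip_if(\rho_i)\le f(\pi_m)=\log(d_k/d_l).\qedhere
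\]
\end{proof}

For a photon-number distribution $P$, we write
\[
P(m,l)=P(m)p(l|m),\qquad P_E(l)=\sum_mP(m,l).
\]
The dimension ratios that will play the role of capacities are
\[
\Delta^\tq_{m,l}=\Delta^\tp_{m,l}=\frac{d_k}{d_l},\qquad\Delta^\tea_{m,l}=\frac{d_md_k}{d_l}.
\]

\subsection{Optimality}

The next proposition compares a code with any sector whose probability is large compared with the error. The code can exceed the capacity of the sector only by about $\log(1/q)$, where $q$ is the probability of the sector given the photon number of the environment.

\begin{prop}[One-Shot Converse]\label{prop:conv}
Consider a code of size $M$ with error $\eps$ and photon-number distribution $P$. Fix $(m,l)$ with $r:=P(m,l)>0$, and put $q:=r/P_E(l)$.
\begin{enumerate}[(a)]
\item\label{c-a} If the code is private, $k\ge l$, and $\eps<\delta^2r/2$ for some $0<\delta\le1/3$, then
\[
(1-4\delta)\log M\le\log\Delta^\tp_{m,l}+\log\frac1q+3.
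\]
\item\label{c-b} If the code is entanglement-assisted and $\eps\le r/4$, then
\[
\log M\le\log\Delta^\tea_{m,l}+\log\frac1q+\log\frac4{P(m)}.
\]
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:conv}-\ref{c-a}]
We replace the code by a nearby ideal state, project both onto the sector, and compare their entropies.

\emph{The ideal state.} Let $\psi_i\in A\otimes Z$ purify $\rho_i$, with $Z$ infinite-dimensional. Let $W=\sum_j\sqrt{\Lambda_j}\otimes|j\rangle$ be the isometry of the decoder, from $B$ to $\hat B=B\hat X$. Put
\[
\Psi=\frac1{\sqrt M}\sum_i|i\rangle_X\otimes WV\psi_i .
\]
The square root of the fidelity in the definition of $\eps$ equals $\frac1M\sum_i F(\Tr_B[\Lambda_iV\rho_iV^*],\omega_E)^{1/2}$. Apply Uhlmann's theorem to each term, with a nearly optimal $\omega_E$. Since $2-2\sqrt{1-\eps}\le2\eps<\delta^2r$, we obtain unit vectors $\xi_i\in BEZ$, all with the marginal $\omega_E$, such that
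\begin{equation}\label{eq:ideal}
\Xi=\frac1{\sqrt M}\sum_i|i\rangle_X\otimes|i\rangle_{\hat X}\otimes\xi_i\qquad\text{satisfies}\qquad\|\Psi-\Xi\|\le\delta\sqrt r.
\end{equation}

\emph{The projection.} Let $\Pi=W\Pi_kW^*\otimes\Pi_l$, which is a finite-rank projection on $\hat BE$. By \eqref{eq:sector}, $\|\Pi\Psi\|^2=r$ and $\|\Pi_l\Psi\|^2=P_E(l)\ge r$, where $\Pi_l$ acts on $E$. Let $\phi$ and $\phi'$ be the normalizations of $\Pi\Psi$ and $\Pi\Xi$. By \eqref{eq:ideal}, the distance from $\phi$ to the line through $\phi'$ is at most $\delta$. The two states thus have trace distance at most $\delta$. Moreover,
\[
q':=\frac{\|\Pi\Xi\|^2}{\|\Pi_l\Xi\|^2}\ge\Big(\frac{1-\delta}{1+\delta}\Big)^2q\ge\frac q4.
\]

Let $\theta$ be the marginal on $XEZ$ of the normalization of $\Pi_l\Xi$. It is block diagonal in $X$, because $\hat X$ holds a copy of $X$. Also, $\theta_{XE}=\frac1M1_X\otimes\theta_E$, because all the $\xi_i$ have the same marginal on $E$. The projection $W\Pi_kW^*$ acts only on $\hat B$, which is traced out in $\theta$. Therefore
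\begin{equation}\label{eq:dom}
\phi'_{XEZ}\le\theta/q',\qquad\text{and so}\qquad D(\phi'_{XEZ}\|\theta)\le\log(4/q).
\end{equation}

\emph{The entropies.} Let $\bar\phi$ and $\bar\phi'$ be the states obtained from $\phi$ and $\phi'$ by dephasing $X$. Their marginals on $\hat B$ and on $E$ have finite rank, so all entropies below are finite. Since $\theta$ is block diagonal,
\begin{equation}\label{eq:chain}
D(\phi'_{XEZ}\|\theta)=\big[H(\bar\phi'_{XEZ})-H(\phi'_{XEZ})\big]+D(\bar\phi'_{XEZ}\|\theta).
\end{equation}
The state $\phi'$ is pure, and it remains pure given the value of $X$. The bracket therefore equals $H(X|\hat B)_{\bar\phi'}$. By data processing, the last term is at least
\[
D\big(\bar\phi'_{XE}\,\big\|\,\tfrac1M1_X\otimes\theta_E\big)\ge\log M-H(X|E)_{\bar\phi'}.
\]
Combining \eqref{eq:dom} and \eqref{eq:chain}, and applying Lemma~\ref{lemm:facts}-\ref{f-c} twice, we get
\[
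\log M-\log\frac4q\le H(X|E)_{\bar\phi}-H(X|\hat B)_{\bar\phi}+4\delta\log M+2g(\delta).
\]
By \eqref{eq:sector}, the state $\bar\phi_{X\hat BE}$ arises by sending an ensemble of normalized states $\Pi_m\rho_i\Pi_m$ through $T_{m,l}$ and then through $W$. Lemma~\ref{lemm:sector}-\ref{s-c} bounds the difference of conditional entropies by $\log(d_k/d_l)$. Finally, $\log4+2g(1/3)<3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}-\ref{c-b}]
Let $\psi_i$ purify the state $\rho_i$ on $AB'$, and put
\[
\Psi=\frac1{\sqrt M}\sum_i|i\rangle\otimes V\psi_i,\qquad\Lambda=\sum_i\proj i\otimes\Lambda_i,\qquad\Pi=\Pi_k\otimes\Pi_l.
\]
Then $\|\Pi\Psi\|^2=r$ and $\|(1-\Lambda)\Psi\|^2\le\eps$. Since $\Lambda$ commutes with the projection $\Pi_l$ on $E$,
\begin{equation}\label{eq:cs}
r=\langle(1-\Lambda)\Psi,\Pi\Psi\rangle+\langle\Pi_l\Psi,\Lambda\Pi\Psi\rangle\le\sqrt{\eps r}+\sqrt{P_E(l)}\,\|\Lambda\Pi\Psi\|.
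\end{equation}
We have $\Tr_A[\Pi_m\rho_i\Pi_m]\le\rho_{B'}$. Hence Lemma~\ref{lemm:sector}-\ref{s-b} gives
\begin{align*}
\|\Lambda\Pi\Psi\|^2&\le\frac{p(l|m)}M\sum_i\Tr\big[\Lambda_i\,(\cT\otimes\mathrm{id})(\Pi_m\rho_i\Pi_m)\big]\\
&\le\frac{p(l|m)\,d_m}{Md_l}\sum_i\Tr\big[\Lambda_i(\Pi_k\otimes\rho_{B'})\big]=\frac{r\,\Delta^\tea_{m,l}}{P(m)M}.
\end{align*}
Inserting this in \eqref{eq:cs} and using $\sqrt{\eps r}\le r/2$ proves the claim.
\end{proof}

\subsection{Achievability}

In the following bound, a sector contributes the square of its probability divided by the probability of its environment count. This denominator is the source of the gain over constant composition codes.

\begin{prop}[One-Shot Random Coding]\label{prop:ach}
Let $P$ be finitely supported, and let $\cG$ be a finite set of pairs $(m,l)$ with $P(m,l)>0$. Put
\[
\beta=1-\sum_{(m,l)\in\cG}P(m,l),\qquad P_\cG(l)=\sum_{m:(m,l)\in\cG}P(m,l),\qquad\Sigma_\sharp=\sum_{(m,l)\in\cG}\frac{P(m,l)^2}{P_\cG(l)\,\Delta^\sharp_{m,l}}.
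\]
\begin{enumerate}[(a)]
\item\label{a-a} If $2\le M\le d_m$ for all $m\in\supp P$, there is a quantum code of size $M$ with error at most $2\beta+8\,|\supp P|\,M\Sigma_\tq$.
\item\label{a-b} For every $M$, there is an entanglement-assisted code of size $M$ with error at most $2\beta+M\Sigma_\tea$.
\end{enumerate}
In both codes, every message or logical state has the photon-number distribution $P$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:ach}-\ref{a-a}]
We may assume $\beta\le1/2$. Let $U_m:\mathbb C^M\to\cH_m$ be independent Haar random isometries, and encode with the isometry $\sum_m\sqrt{P(m)}\,U_m$. With $\psi_m=(1_X\otimes U_m)\Phi$, the state after the channel is
\[
\Psi=\sum_{m,l}\sqrt{P(m,l)}\;T_{m,l}\psi_m.
\]
The terms of this sum are orthogonal. Let $\Psi'$ be the part with $(m,l)\in\cG$, so that $\|\Psi'\|^2=1-\beta$. Put
\[
\rho=\Tr_B\proj{\Psi'},\qquad\sigma=\frac{1_X}M\otimes\sum_lP_\cG(l)\,\pi_l,\qquad\chi^2=\big\|\sigma^{-1/4}(\rho-\sigma)\sigma^{-1/4}\big\|_2^2.
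\]
Both operators have trace $1-\beta$. Lemma~\ref{lemm:facts}-\ref{f-a},\ref{f-b} gives
\begin{equation}\label{eq:dec}
1-F\Big(\Psi_{XE},\frac\sigma{1-\beta}\Big)\le\Big(\sqrt\beta+\sqrt{\frac{\chi^2}{1-\beta}}\Big)^2\le2\beta+4\chi^2.
\end{equation}
By Uhlmann's theorem, some decoder has error at most the left-hand side. It remains to bound $\EE\chi^2$.

For given $k,l,l'$, let $m$ and $m'$ be determined by $(k,l)$ and $(k,l')$ through \eqref{eq:k}. All sums below are restricted to $(m,l),(m',l')\in\cG$. We have
\[
\rho=\sum_{k,l,l'}\sqrt{P(m,l)P(m',l')}\;Y_{kll'},\qquad Y_{kll'}=\Tr_B\big[T_{m,l}|\psi_m\rangle\langle\psi_{m'}|T_{m',l'}^*\big].
\]
By Lemma~\ref{lemm:sector}-\ref{s-a}, $\EE Y_{kll'}=\delta_{ll'}\frac{1_X}M\otimes\pi_l$, and so $\EE\rho=\sigma$.

For fixed $(l,l')$, the centered terms with different $k$ are uncorrelated. If $l=l'$, they are independent. If $l\ne l'$, multiply each $U_m$ by an independent uniform phase $\e^{\mathrm i t_m}$, which preserves the joint law. The terms then acquire the mutually orthogonal characters $\e^{\mathrm i(t_m-t_{m'})}$.

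We claim that
\begin{equation}\label{eq:var}
\EE\|Y_{kll'}-\EE Y_{kll'}\|_2^2\le2/d_k.
\end{equation}
Let $b_{m,l}$ be the marginal of $T_{m,l}\psi_m$ on $B$. Then $\|Y_{kll'}\|_2^2=\Tr[b_{m,l}b_{m',l'}]$. If $l\ne l'$, the two factors are independent with mean $\pi_k$, and the expectation is $1/d_k$. If $l=l'$, put $d=d_m$ and $\Gamma=U_mU_m^*/M$. By unitary invariance, $\EE\,\Gamma^{\otimes2}$ is a combination of the identity and the flip operator $\mathsf F$. The traces $\Tr\Gamma=1$ and $\Tr\Gamma^2=1/M$ determine it:
\[
\EE\,\Gamma^{\otimes2}=\frac{(d-1/M)\,1+(d/M-1)\,\mathsf F}{d(d^2-1)}.
\]
Apply $T_{m,l}^{\otimes2}$ and take the trace against the flip of the two copies of $B$. By Lemma~\ref{lemm:sector}-\ref{s-a}, the identity contributes $d^2/d_k$ and $\mathsf F$ contributes $d^2/d_l$. Hence
\[
\EE\Tr b_{m,l}^2=\frac{d(d-1/M)}{d^2-1}\,\frac1{d_k}+\frac{d(d/M-1)}{d^2-1}\,\frac1{d_l}\le\frac2{d_k}+\frac1{Md_l}.
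\]
Subtracting $\|\EE Y_{kll}\|_2^2=1/(Md_l)$ proves \eqref{eq:var}.

On the block $X\otimes\cH_l$, the operator $\sigma$ is the scalar $P_\cG(l)/(Md_l)$. Therefore
\[
\EE\chi^2\le\sum_k\frac{2M}{d_k}\Big(\sum_lP(m,l)\sqrt{\frac{d_l}{P_\cG(l)}}\Big)^2\le2\,|\supp P|\,M\Sigma_\tq.
\]
The last step is the Cauchy--Schwarz inequality, since each inner sum has at most $|\supp P|$ terms. Together with \eqref{eq:dec}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ach}-\ref{a-b}]
The parties share $\sum_m\sqrt{P(m)}\,\Phi_m$, where $\Phi_m$ is maximally entangled between $\cH_m\subset A$ and a copy of $\cH_m$ in $B'$. Each message is encoded by an independent unitary $\bigoplus_mU_m$, whose blocks are independent and Haar distributed.

The receiver first measures the absolute difference between the photon numbers of $B'$ and $B$. By \eqref{eq:k}, the outcome is the photon number $l$ of the environment. It has the law $P_E$ for every message. Given $l$, the state on $BB'E$ is pure, and its marginal on $E$ is $\pi_l$. So the receiver holds $Q_i/d_l$, where $Q_i$ is a projection of rank $d_l$. Moving the unitaries to $B'$ and averaging gives
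\[
\tau:=\frac{\EE Q_i}{d_l}=\sum_m\frac{P(m,l)}{P_E(l)}\;\pi_m\otimes\pi_k.
\]

He now applies the square-root measurement $S^{-1/2}Q_iS^{-1/2}$, where $S=\sum_iQ_i$. We follow the estimate of \cite{BH98}. Since $\Tr(Q_iS^{-1/2}Q_i)^2\ge2\Tr[Q_iS^{-1/2}]-d_l$, the error given $l$ is at most
\[
\frac1{Md_l}\Tr\big[2(S-S^{1/2})\big].
\]
For $x\ge0$, we have $2(x-\sqrt x)\le2x$. We also have $2(x-\sqrt x)\le x^2-x$, because the difference is $\sqrt x(\sqrt x-1)^2(\sqrt x+2)$. Split the trace according to the photon number $m$ of $B'$. Use the second bound if $(m,l)\in\cG$ and the first otherwise. As $\EE S=Md_l\tau$ and $\EE[S^2-S]=M(M-1)d_l^2\tau^2$, the expected error given $l$ is at most
\[
2\sum_{m:(m,l)\notin\cG}\frac{P(m,l)}{P_E(l)}+M\sum_{m:(m,l)\in\cG}\frac{P(m,l)^2}{P_E(l)^2}\,\frac{d_l}{d_md_k}.
\]
Average over $l$ and use $P_E(l)\ge P_\cG(l)$.
\end{proof}

\section{Properties of Auxiliary Functions}\label{sec:aux}

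We now introduce the large-$n$ limits of the quantities in Section~\ref{sec:oneshot}. For $y\in\cY$ and $u\ge0$, define
\begin{align*}
C_\tq(y,u)=C_\tp(y,u)&:=g\big(u+(2\iota-1)\,y\,(u+\iota)\big)-g\big(y\,(u+\iota)\big),\\
C_\tea(y,u)&:=g(u)+C_\tq(y,u).
\end{align*}
We abbreviate
\[
C_\sharp(y):=C_\sharp(y,\mu),\qquad J(y):=(\mu+\iota)\,D(y\|\nu).
\]
We call the case of the pure-loss channel with $\sharp\in\{\tq,\tp\}$ the \emph{unassisted loss case}. In that case we always assume $\eta>1/2$, since the capacities vanish otherwise. Under this convention, $C_\sharp(\nu)$ is the energy-constrained capacity of the task $\sharp$ \cite{HW01,GLMS03,QW17,WQ18}.

For $s\in[0,1]$, define two auxiliary functions:
\begin{equation}\label{eq:E0}
E^{\Aug}_{0,\sharp}(s):=\min_{y\in\cY}\big\{J(y)+sC_\sharp(y)\big\},\qquad
E_{0,\sharp}(s):=\min_{y\in\cY}\big\{(1+s)J(y)+sC_\sharp(y)\big\}.
\end{equation}
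Both are concave in $s$, being minima of affine functions. The first has the form of Csisz\'ar's variational representation of the Augustin auxiliary function \cite{Csi95}.

\begin{prop}[Properties of the Rate and Cost Functions]\label{prop:aux}
\leavevmode
\begin{enumerate}[(a)]
\item\label{x-a} The function $C_\sharp(y,u)$ is strictly decreasing in $y$ for $u>0$. It is nondecreasing in $u$, provided that $y\le1/2$ in the unassisted loss case.
\item\label{x-b} The functions $J$ and $J+C_\sharp$ are strictly convex. The function $2J+C_\sharp$ has a unique minimizer $y_1$. This point lies in the interior of $\cY$, exceeds $\nu$, and does not depend on $\sharp$. On $[\nu,y_1]$, we have $(J+C_\sharp)'<0$.
\item\label{x-c} For $y\in(\nu,y_1)$,
\[
J(y)=\max_{0\le s\le1}\big\{E_{0,\sharp}(s)-s\big(C_\sharp(y)+J(y)\big)\big\}=\max_{0\le s\le1}\big\{E^{\Aug}_{0,\sharp}(s)-sC_\sharp(y)\big\}.
\]
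\item\label{x-d} Fix $c>0$. Uniformly over $m\le cn$, $y\in\cY\cap[0,c]$, and $l$ with $p(l|m)>0$ and $|l-y\tilde m|\le c$,
\[
\log p(l|m)=-\tilde m\,D(y\|\nu)+O(\log n),\qquad\log\Delta^\sharp_{m,l}=nC_\sharp(y,m/n)+O(\log n).
\]
Moreover, $nC_\sharp(y,u)$ changes by $O(\log n)$ when $u$ changes by $O(1/n)$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app}. We define the critical point and the critical rate by
\begin{equation}\label{eq:crit}
y_\sharp:=\begin{cases}\min\{y_1,1/2\}&\text{in the unassisted loss case},\\ y_1&\text{otherwise},\end{cases}
\qquad R_{\mathrm{crit},\sharp}:=C_\sharp(y_\sharp)+J(y_\sharp).
\end{equation}
By \ref{x-b}, the map $y\mapsto C_\sharp(y)+J(y)$ is a decreasing bijection from $(\nu,y_\sharp)$ onto the nonempty interval $(R_{\mathrm{crit},\sharp},C_\sharp(\nu))$. For the pure-loss channel, $y_1$ is the root in $(\nu,1)$ of
\[
\eta^2\mu^2y^3=(1-\eta)^2(1-y)(1+y\mu)\big(1+(1-y)\mu\big).
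\]

\begin{remark}[Relation to the Augustin Information]\label{rem:order}
Take the code of Proposition~\ref{prop:ach}-\ref{a-b} with all weight on $N=\lfloor n\mu\rfloor$. It defines a classical-quantum channel $U\mapsto\sum_lp(l|N)Q_{U,l}/d_l$. For the Haar prior and $\alpha=1/(1+s)$, its Petz--R\'enyi and Augustin information coincide by covariance. Sibson's identity (see \cite{CGH22}) evaluates their common auxiliary function as
\[
-\log\sum_lp(l|N)\big(\Delta^\tea_{N,l}\big)^{-s}=nE^{\Aug}_{0,\tea}(s)+o(n).
\]
Thus $E^{\Aug}_{0,\tea}(s)/s$ is an Augustin information per mode of order $\alpha$. On the other hand, \eqref{eq:E0} gives
\[
E_{0,\sharp}(s)=(1+s)\,E^{\Aug}_{0,\sharp}\Big(\frac s{1+s}\Big).
\]
So $E_{0,\tea}(s)/s$ is the same information at the larger order $1/(2-\alpha)$. This is the order that appears in the finite-dimensional upper bound of \cite[Proposition 5]{CB26}. The proofs below do not use this remark.
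\end{remark}

\section{Error Exponent Analysis}\label{sec:exponents}

We first determine the exponent of arbitrary codes, and then that of constant composition codes. The constants in $O(\cdot)$ may depend on the channel, on $\mu$, and on the rate.

\begin{theo}[Reliability Function]\label{theo:main}
Consider the pure-loss channel with $\eta\in(0,1)$ or the quantum-limited amplifier with $G>1$, under the constraint \eqref{eq:energy} with $\mu>0$. Let $\sharp\in\{\tq,\tp,\tea\}$, and assume $\eta>1/2$ in the unassisted loss case. Let $R_{\mathrm{crit},\sharp}<R<C_\sharp(\nu)$, and let $y_0\in(\nu,y_\sharp)$ be the solution of $R=C_\sharp(y_0)+J(y_0)$. Then
\[
-\log\eps^\star_\sharp(n,R)=nJ(y_0)+O(\log n).
\]
In particular,
\[
\lim_{n\to\infty}-\frac1n\log\eps^\star_\sharp(n,R)=\max_{0\le s\le1}\big\{E_{0,\sharp}(s)-sR\big\}.
\]
\end{theo}

The two halves of the proof meet through the factor $q$ of Proposition~\ref{prop:conv}. The converse uses only the trivial bound $P_E(l)\le1$. The code is designed so that $P_E(l)$ is at least inverse polynomial for the counts $l$ that matter.

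\begin{proof}[Proof of Theorem~\ref{theo:main}]
The second assertion follows from the first and Proposition~\ref{prop:aux}-\ref{x-c}. By \eqref{eq:pq}, it suffices to prove the lower bound on the error for $\sharp\in\{\tp,\tea\}$ and the upper bound for $\sharp\in\{\tq,\tea\}$.

\emph{Optimality.} Take any code of size $\lceil\e^{nR}\rceil$ that satisfies \eqref{eq:energy}, and let $\eps$ be its error. Put $N=\lceil n\mu\rceil$. By Markov's inequality, $\sum_{m\le N}P(m)\ge1/(N+1)$. Hence some $m\le N$ has
\[
P(m)\ge(N+1)^{-2}.
\]
Let $y\in[y_0,y_\sharp)$ and $l=\lfloor y\tilde m\rfloor$. Then $k\ge l$ in the unassisted loss case, since $y<1/2$, and $k\ge l$ always holds for the amplifier. Proposition~\ref{prop:aux}-\ref{x-a},\ref{x-d} gives, uniformly in $y$ and in the code,
\begin{equation}\label{eq:r}
\log r\ge-nJ(y)-O(\log n),\qquad\log\Delta^\sharp_{m,l}\le nC_\sharp(y)+O(\log n),
\end{equation}
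where $r=P(m,l)$.

Suppose that $\eps<r/(2n^2)$. Apply Proposition~\ref{prop:conv}, with $\delta=1/n$ in the private case. Since $q\ge r$, we obtain
\begin{equation}\label{eq:contra}
R\le C_\sharp(y)+J(y)+\frac{c_1\log n}n,
\end{equation}
with a constant $c_1$ that is independent of $y$ and of the code. Now choose $y=y_0+c_2(\log n)/n$. As $(C_\sharp+J)'(y_0)<0$, the inequality \eqref{eq:contra} fails for a large constant $c_2$ and all large $n$. Therefore $\eps\ge r/(2n^2)$. By \eqref{eq:r}, this gives $\log\eps\ge-nJ(y_0)-O(\log n)$.

\emph{Achievability.} Put $N=\lfloor n\mu\rfloor-1$, and define $N'>N$ by $\tilde N'=\lceil2y_0\tilde N/\nu\rceil$. Let
\[
P(m)=(N')^{-2}\quad\text{for }N<m\le N',
\]
and place the remaining weight on $N$. The mean of $P$ is at most $N+1\le n\mu$, so \eqref{eq:energy} holds. We apply Proposition~\ref{prop:ach} with
\[
\cG=\{(m,l):N\le m\le N',\ 0\le l\le y_0\tilde m\}.
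\]
For quantum codes, the condition $M\le d_N$ holds for large $n$, because $R<C_\tq(\nu)\le g(\mu)$. The Chernoff bound gives
\begin{equation}\label{eq:beta}
\beta\le\e^{-\tilde ND(y_0\|\nu)}=\e^{-nJ(y_0)+O(1)}.
\end{equation}

Fix $(m,l)\in\cG$, and put $y=l/\tilde m$ and $\bar y=\max\{y,\nu\}\le y_0$. We claim that
\begin{equation}\label{eq:square}
\frac{P(m,l)^2}{P_\cG(l)}\le\e^{-2nJ(\bar y)+O(\log n)}.
\end{equation}
There are three cases.
\begin{itemize}
\item Let $y\le\nu$. The left-hand side is at most $P(m,l)\le1$, and $J(\bar y)=0$.
\item Let $y>\nu$ and $\tilde m\ge2\tilde N$. The left-hand side is at most $p(l|m)\le\e^{-2\tilde ND(y\|\nu)}$.
\item Let $y>\nu$ and $\tilde m<2\tilde N$. Define $m'$ by $\tilde m'=\lceil l/\nu\rceil$. Since $\tilde m<l/\nu<2y_0\tilde N/\nu$, we have $m\le m'\le N'$. Since $l\le\nu\tilde m'$, the pair $(m',l)$ belongs to $\cG$. Since $|l-\nu\tilde m'|\le\nu$, Proposition~\ref{prop:aux}-\ref{x-d} gives $P_\cG(l)\ge P(m')p(l|m')\ge n^{-O(1)}$. The numerator is at most $p(l|m)^2\le\e^{-2\tilde ND(y\|\nu)}$.
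\end{itemize}
This proves \eqref{eq:square}.

Next, $m\ge N$ and $y\le y_0<y_\sharp$, so Proposition~\ref{prop:aux}-\ref{x-a},\ref{x-d} gives
\[
\log\Delta^\sharp_{m,l}\ge nC_\sharp(\bar y)-O(\log n).
\]
The function $2J+C_\sharp$ decreases on $[\nu,y_0]$, and $\cG$ has $O(n^2)$ elements. Hence
\[
\log(M\Sigma_\sharp)\le nR-n\big(2J(y_0)+C_\sharp(y_0)\big)+O(\log n)=-nJ(y_0)+O(\log n).
\]
With \eqref{eq:beta} and $|\supp P|=O(n)$, Proposition~\ref{prop:ach} gives the required code.
\end{proof}

\begin{theo}[Constant Composition Codes]\label{theo:cc}
Assume that the channel, $\mu$, and $\sharp$ are as in Theorem~\ref{theo:main}. Let $y_0\in(\nu,y_\sharp)$ and $R=C_\sharp(y_0)$. Then
\[
-\log\eps^{\mathrm{cc}}_\sharp(n,R)=nJ(y_0)+O(\log n),\qquad\text{where}\quad J(y_0)=\max_{0\le s\le1}\big\{E^{\Aug}_{0,\sharp}(s)-sR\big\}.
\]
\end{theo}

\begin{proof}
Now $P$ is concentrated on $N=\lfloor n\mu\rfloor$. Repeat the optimality proof above with $m=N$. Since $q=1$, the inequality \eqref{eq:contra} becomes $R\le C_\sharp(y)+c_1(\log n)/n$. As $C_\sharp'(y_0)<0$, the same choice of $y$ gives the lower bound on the error.

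For achievability, take $\cG=\{(N,l):0\le l\le y_0\tilde N\}$. The bound \eqref{eq:beta} is unchanged. With $y=l/\tilde N$, each term of $\Sigma_\sharp$ equals
\[
\frac{p(l|N)}{\Delta^\sharp_{N,l}}=\e^{-n(J(y)+C_\sharp(y))+O(\log n)}.
\]
The function $J+C_\sharp$ is convex and has a negative derivative at $y_0$, so it decreases on $[0,y_0]$. Thus $\log(M\Sigma_\sharp)\le-nJ(y_0)+O(\log n)$. Proposition~\ref{prop:ach} gives the code, and Proposition~\ref{prop:aux}-\ref{x-c} gives the last identity.
\end{proof}

\begin{coro}[Strict Suboptimality of Constant Composition Codes]\label{coro:gap}
Under the assumptions of Theorem~\ref{theo:main}, for every $R\in(R_{\mathrm{crit},\sharp},C_\sharp(\nu))$,
\[
\lim_{n\to\infty}-\frac1n\log\eps^{\mathrm{cc}}_\sharp(n,R)<\lim_{n\to\infty}-\frac1n\log\eps^\star_\sharp(n,R).
\]
\end{coro}

\begin{proof}
Write $R=C_\sharp(y_0)+J(y_0)$. Since $C_\sharp(y_0)<R<C_\sharp(\nu)$, we also have $R=C_\sharp(y')$ for some $y'\in(\nu,y_0)$. The two limits are $J(y')<J(y_0)$.
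\end{proof}

For example, let $\eta=0.9$ and $\mu=1$. The quantum capacity is about $0.979$ nats and the critical rate is about $0.636$. At $y_0=1/4$, the rate is about $0.662$ and the optimal exponent is about $0.092$. Constant composition codes reach only about $0.056$ at this rate.

\section{Conclusions and Open Problems}\label{sec:conclusions}

We have found the high-rate reliability functions of both quantum-limited channels for three tasks under a mean photon-number constraint, with transmissivity above $1/2$ in the unassisted loss case. In this range, the quantum and private exponents coincide when the error is measured by infidelity. The entanglement-assisted exponent is the same function of the rate, shifted by $g(\mu)$. The Augustin auxiliary function describes constant composition codes exactly. Unlike in the classical-quantum setting, those codes are not optimal, and the optimal exponent is obtained by a change of R\'enyi order. The following questions remain open.

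\begin{itemize}
\item What happens below the critical rate? In the unassisted loss case, the converse as applied here also stops at $y=1/2$, beyond which the sector channels are not degradable.
\item What are the exponents under a peak photon-number constraint? Our optimal codes exceed $n\mu$ photons with probability $O(1/n)$, and the proof depends on this.
\item What are the exponents in the presence of thermal noise? The invariant observables of the environment then no longer commute, so one photon count does not describe it.
\item What is the private exponent when secrecy is measured in trace distance?
\end{itemize}

\appendix

\section{Proofs of Properties of the Rate and Cost Functions}\label{app}

We use $g'(x)=\log(1+1/x)$ and $g''(x)=-1/(x(1+x))$. The function $x\mapsto xg'(x)$ is increasing. Derivatives are taken at interior points, and the boundary cases follow by continuity.

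\begin{proof}[Proof of Proposition~\ref{prop:aux}-\ref{x-a}]
For the loss,
\[
\partial_yC_\tq=-u\big[g'((1-y)u)+g'(yu)\big]<0,\qquad\partial_uC_\tq=(1-y)g'((1-y)u)-yg'(yu).
\]
The second expression is nonnegative for $y\le1/2$. For every $y$ we have $yg'(yu)\le g'(u)$, so $\partial_uC_\tea\ge0$.

For the amplifier, put $v=u+1$. Then $\partial_yC_\tq=v[g'(u+yv)-g'(yv)]<0$. Since $u+yv=(1+y)v-1$,
\[
\partial_uC_\tq=-(1+y)\log\Big(1-\frac1{(1+y)v}\Big)-y\log\Big(1+\frac1{yv}\Big)\ge\frac1v-\frac1v=0.
\]
Adding $g(u)$ preserves both monotonicity properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aux}-\ref{x-b}]
The three functions $C_\sharp$ differ by constants, so we take $\sharp=\tq$. For the loss, $J''=\mu/(y(1-y))>0$, and
\[
(J+C_\tq)''=\frac\mu{y(1-y)}-\frac\mu{(1-y)(1+(1-y)\mu)}+\frac\mu{y(1+y\mu)}>0.
\]
For the amplifier, $J''=(\mu+1)/(y(1+y))>0$, and $C_\tq''>0$ because $g''$ is increasing. Hence $2J+C_\tq$ is strictly convex in both cases.

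Its derivative at $\nu$ is $C_\tq'(\nu)<0$. For the loss, the derivative tends to $+\infty$ as $y\to1$. For the amplifier, it tends to $2(\mu+1)\log(1+1/\nu)>0$ as $y\to\infty$. This gives the unique minimizer $y_1>\nu$. On $(\nu,y_1]$ we have $(J+C_\tq)'=(2J+C_\tq)'-J'<0$, and at $\nu$ this derivative is $C_\tq'(\nu)<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aux}-\ref{x-c}]
Using $y$ as a trial point in \eqref{eq:E0} shows that both maxima are at most $J(y)$. For the first one, take $s=-J'(y)/(J+C_\sharp)'(y)$. By \ref{x-b}, $s\in(0,1)$. The convex function $J+s(J+C_\sharp)$ is stationary at $y$, so equality holds. For the second one, take $s=-J'(y)/C_\sharp'(y)\in(0,1)$, and argue in the same way with the convex function $J+sC_\sharp=(1-s)J+s(J+C_\sharp)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aux}-\ref{x-d}]
For the loss and the amplifier, respectively,
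\[
p(l|m)=\binom ml\nu^l(1-\nu)^{m-l},\qquad p(l|m)=\binom{\tilde m+l-1}l\frac{\nu^l}{(1+\nu)^{\tilde m+l}}.
\]
For $j=O(n)$, Stirling's formula gives $\log j!=j\log j-j+O(\log n)$, and hence $\log d_j=ng(j/n)+O(\log n)$. This proves both estimates when $l=y\tilde m$. The function $x\log x$ changes by $O(\log n)$ when $x\in[0,O(n)]$ changes by $O(1)$, which covers the general case. The last assertion follows from $|g(a)-g(b)|\le g(|a-b|)$, valid because $g$ is increasing and concave with $g(0)=0$.
\end{proof}

\end{document}
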